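# One Attention Head Can Add Any Number of Integers of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) proved that a 1-layer 4-head Transformer with a scratchpad and Position Coupling can add up to $m$ integers of up to $n$ digits, using embedding dimension $O(\log(m+1)+\log(n+1))$. Their proof builds separate heads for digit sums, carries, separators, and termination. We give a short, self-contained proof in which one computation does all four jobs. The coupled position IDs arrange the tokens on a grid, and we sum over a $2\times2$ window with weights $1,10,100,1000$. The weighted *number* of digits tells us what kind of token comes next, and the weighted *sum* of digits tells us which digit. One softmax head computes both. With the same input format and architecture, the argument gives a stronger theorem: one head, dimension 22, and weights independent of $m$ and $n$.

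| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | $+$, $=$ | 7, 0 | 5, 0 | 0, 0 |
| $i=1$ | $+$, $\to$ | **8, 7** (weight 100) | **4, 5** (weight 1000) | 0, 0 |
| $i=2$ | $\to$ | **6, 5** (weight 1) | **9** (weight 10) | 0 |

**Figure 1: One window determines the next token.** The prefix $057+048+096=000\to750\to5$ is arranged by position IDs. The current token is the 5 in cell $(2,1)$. The bold window has weighted digit count $C=2212$ and weighted digit sum $D=10601$. The value of $C$ signals that a digit comes next. Since $(D-100\cdot5)/1000$ rounds to $10$, that digit is $0$.

## 1 Introduction

Integer addition is a standard test of whether a Transformer can follow an algorithm on long inputs. Cho et al. (2025) study the case in which both the number of operands and their lengths vary. They write the running sums on a scratchpad and give each token two position IDs. Their main theorem states that one layer with four heads then solves the task in logarithmic embedding dimension.

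Their proof, the only one we know, divides the task into four subtasks. Each gets its own attention pattern. Three feed-forward subnetworks combine the results, and the one that produces digits is adapted from Cho et al. (2024).

We show that this division is unnecessary. Everything needed for a prediction lies in four adjacent cells of the position grid. When these cells are weighted by powers of ten, two weighted sums retain all the relevant information.

### 1.1 Summary of Contributions

- We reprove the theorem of Cho et al. (2025) with their input format, scratchpad, and position IDs (Corollary 4.2). The proof consists of one lemma on decimal addition, one softmax estimate, and a rounding step (Appendix A). It uses no outside results.
- The same proof gives one head instead of four, constant instead of logarithmic dimension, and one set of weights for all operand lengths and counts (Theorem 4.1).

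## 2 Preliminaries

A model receives a query ending in "$=$" and generates a response by greedy next-token prediction. It *solves* an instance if it generates the entire correct response and then the end-of-sequence (EOS) token. The vocabulary is $\{0,\dots,9,+,=,\to,\diamond\}$, where $\diamond$ serves as both the beginning-of-sequence (BOS) and the EOS token.

As in the construction of Cho et al. (2025), the model has causal softmax attention, a ReLU feed-forward layer, residual connections, and no normalization. Position IDs are supplied with the tokens.

### 2.1 Related Works

**Scratchpad and Position Coupling.** Scratchpads are due to Nye et al. (2021), and Position Coupling to Cho et al. (2024) and McLeish et al. (2024). Cho et al. (2024) observed that a carry can be recovered from the previous column sum and the last output digit. We reuse this idea, in the linear form that also appears in Cho et al. (2025), and derive it in Lemma A.1.

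**Attention as Convolution.** Cordonnier et al. (2020) simulate convolutions with quadratic attention scores, using one head per kernel offset. Our score is also quadratic, but one head covers four offsets with unequal weights. We keep the softmax denominator nearly constant by making BOS an *attention sink* (Xiao et al., 2024). Giannou et al. (2023) use a large constant in the denominator for a similar purpose. Counting with the help of BOS appears in Weiss et al. (2021) and in Cho et al. (2025).

**Small Arithmetic Transformers.** Zhong and Andreas (2024) and Litzenberger (n.d.) use attention to weight digits by powers of ten in two-operand addition. Baliga and Kim (2026) give a 1-layer 1-head multiplier of constant dimension, with a different scratchpad and a vocabulary that grows with the input.

Our contribution is the observation that a single weighted window handles the digit sum, the carry, and both boundary tests of the multi-operand scratchpad.

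## 3 Warm-up: A Carry from a Weighted Sum

Consider $57+48=105$. The column sums, starting from the units, are $15,9,0$. Once an output digit is written, the next one is obtained by rounding

$$
\text{next column sum}+\frac{\text{current column sum}-\text{digit just written}}{10}
$$

and reducing modulo 10. After the digit $5$ we get $9+(15-5)/10=10$, so we write $0$. After that we get $0+(9-0)/10=0.9$, so we write $1$.

The two column sums enter only through one combination, with weights in the ratio $10:1$. There is therefore no need to retrieve them separately. Rounding also tolerates small errors, so we may include two more cells with smaller weights. These extra cells let us detect the boundaries of the scratchpad.

## 4 One Head for the Multi-Operand Addition Task

### 4.1 Method: Scratchpad & Position IDs as a Grid

**Scratchpad.** Let $a_0,\dots,a_{k-1}$ be nonnegative integers, with running sums $b_0=0$ and $b_i=a_{i-1}+b_{i-1}$. Pad every number with zeros to a common length $\ell\ge1$ such that $b_k<10^\ell$. For up to $m$ operands of up to $n$ digits, $\ell=n+1+\lfloor\log_{10}m\rfloor$ is valid. The complete sequence is

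$$
\diamond\;A_0+A_1+\dots+A_{k-1}=B_0\to B_1\to\dots\to B_k\;\diamond ,
$$

where $A_i$ spells $a_i$ in the usual order and $B_i$ spells $b_i$ in reverse. For $1\le j\le\ell$, let $a_{i,j}$ and $b_{i,j}$ be the $j$-th least significant digits of $a_i$ and $b_i$.

**Position IDs.** Place the digits $a_{i,j}$ and $b_{i,j}$ in *cell* $(i,j)$. Cell $(i,0)$ holds the "$+$" after $A_i$, if there is one, and the "$=$" or "$\to$" before $B_i$. Given integer offsets $s_1,s_2\ge1$, a token in cell $(i,j)$ has position IDs

$$
(p,q)=(s_1+j,\;s_2+i).
$$

BOS belongs to no cell and has IDs $(0,0)$. This is the bi-level Position Coupling of Cho et al. (2025), with the operands numbered from zero.

### 4.2 Theoretical Analysis on 1-Head Transformer

**Theorem 4.1.** *With the format of Section 4.1, one fixed 1-layer 1-head decoder-only Transformer, with embedding dimension 22 and 29 hidden ReLU units, solves every instance of multi-operand addition, for every valid padding length and all offsets.*

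The proof is in Appendix A. The original theorem follows at once.

**Corollary 4.2** (Cho et al., 2025). *For all $m,n\ge1$, with the same format, a 1-layer 4-head decoder-only Transformer of embedding dimension $O(\log_2(m+1)+\log_2(n+1))$ solves every addition of up to $m$ operands with up to $n$ digits each.*

*Proof.* Truncate the position embedding tables at the largest IDs in use, and add three heads with zero output matrices. ∎

The key idea is visible in Figure 1. The four decimal digits of $C=2212$ count the digit tokens in the four cells of the window. At the end of a row, the right half of the window is empty. In the last row, the bottom half contains no operand digits. Thus $C$ detects when to write "$\to$" or EOS. At all other steps, the same weights applied to the digit values give the expression of Section 3, up to a small error.

## 5 Conclusion

On the grid of coupled positions, the next scratchpad token is determined by the current token and two weighted sums over one window. A single head computes both sums, which gives a short proof of the theorem of Cho et al. (2025) and a smaller model.

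**Limitation.** Like the original theorem, ours concerns expressivity in exact arithmetic without normalization. It makes no claim about what training finds. Our position embeddings have entries as large as the square of a position ID. Appendix B shows that the argument also works with $\pm1$ position codes of logarithmic dimension, the kind used in the original construction.

## A Formal Construction of the 1-Head Addition Transformer

This appendix proves Theorem 4.1. By induction on the decoding steps, it suffices to predict the next token from each correct prefix that includes "$=$" and stops before EOS.

### A.1 Architecture

The input $x_r\in\mathbb R^d$ at position $r$ is the sum of a token embedding and one position embedding for each ID. At the current position $t$, the model computes

$$
y=x_t+U\,\frac{\sum_{r\le t}e^{\langle Kx_r,Qx_t\rangle}\,Vx_r}{\sum_{r\le t}e^{\langle Kx_r,Qx_t\rangle}},
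\qquad
o=W_{\rm out}\bigl(y+W_2\,\phi(W_1y)\bigr),
$$

where $\phi$ is the ReLU. It predicts the token $\sigma$ with the largest logit $o_\sigma$.

### A.2 Input Sequence

Let the current token lie in cell $(i,j)$. The response fills the grid row by row, so the correct next token is

- the digit $b_{i,j+1}$ if $j<\ell$;
- the arrow "$\to$" if $j=\ell$ and $i<k$;
- the EOS token $\diamond$ if $j=\ell$ and $i=k$.

The *window* consists of the cells $(i-v,\,j+u)$ with $u,v\in\{0,1\}$, weighted by $10^{u+2v}$. Cells outside the grid are empty. Summing over the digit tokens of the prefix that lie in the window, define

$$
C=\sum\text{weight},\qquad D=\sum\text{weight}\times\text{digit}.
$$

Set $a_{i,j}=0$ or $b_{i,j}=0$ whenever the complete sequence has no such digit.

**Lemma A.1.**

1. *If $j=\ell$, then $C\in\{2,202\}$ for $i<k$, and $C=201$ for $i=k$.*
2. *If $j<\ell$, then $C\in\{10,12\}$ or $C\ge2000$. Moreover, $z=(D-100\,b_{i,j})/1000$ is within $0.11$ of $b_{i,j+1}$ or of $b_{i,j+1}+10$.*

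*Proof.* From left to right, the decimal digits of $C$ count the digit tokens in cells $(i-1,j+1)$, $(i-1,j)$, $(i,j+1)$, and $(i,j)$. Column $0$ has no digits, row $k$ has no operand digits, and $b_{i,j+1}$ is not in the prefix. This gives all the values of $C$:

| | $j=0$ | $0<j<\ell$ | $j=\ell$ |
|---|---|---|---|
| $i=0$ | 0010 | 0012 | 0002 |
| $0<i<k$ | 2010 | 2212 | 0202 |
| $i=k$ | 2000 | 2201 | 0201 |

Now let $j<\ell$, and write $S_r=a_{i-1,r}+b_{i-1,r}$. Column addition gives carries $c_r\in\{0,1\}$, with $c_{-1}=c_0=0$, such that

$$
S_r+c_{r-1}=b_{i,r}+10c_r\qquad(0\le r\le\ell).
$$

(For $i=0$, every term is zero.) We have $D=1000S_{j+1}+100S_j+R$, where $R=10a_{i,j+1}+a_{i,j}+b_{i,j}\in[0,108]$. Using the identity at $r=j$ and $r=j+1$,

$$
z=S_{j+1}+\frac{S_j-b_{i,j}}{10}+\frac R{1000}
=b_{i,j+1}+10c_{j+1}+\Bigl(\frac R{1000}-\frac{c_{j-1}}{10}\Bigr).
$$

The term in parentheses lies in $[-0.1,\,0.108]$. ∎

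### A.3 Encoding Function

Embed a token with IDs $(p,q)$ as

$$
x=\bigl(\mathsf{dig},\ \mathsf{num},\ \mathsf{bos},\ \underbrace{\mathsf{one},\ p,\ p^2,\ q,\ q^2}_{\pi},\ \mathbf 0_2,\ \mathbf 0_{12}\bigr)\in\mathbb R^{22}.
$$

Here $\mathsf{dig}$ indicates a digit, $\mathsf{num}$ is its value (zero for other tokens), $\mathsf{bos}$ indicates $\diamond$, and $\mathsf{one}=1-\mathsf{bos}$. This is a sum of a token embedding and two position embeddings. Note that $\pi=0$ for BOS, and that the current token has $\mathsf{one}=1$ and $\mathsf{num}=b_{i,j}$.

### A.4 Transformer Block: Causal Attention Layer

For $M\ge10$ and integers $u,v$, put

$$
w_M(u,v)=10^{\,u+2v}\,M^{-u(u-1)-v(v-1)}. \tag{1}
$$

If $u,v\in\{0,1\}$, this is the window weight. Otherwise the exponent of $M$ is at most $-2$.

Let the current token have IDs $(p,q)$. A token in cell $(i-v,\,j+u)$, with IDs $(p',q')$ and block $\pi'$, satisfies $u=p'-p$ and $v=q-q'$. Each monomial of the quadratic polynomial $\ln w_M(p'-p,\,q-q')$ is an entry of $\pi'$ times an entry of $\pi$. Hence this polynomial equals $\langle\pi',G\pi\rangle$ for a $5\times5$ matrix $G$ that depends only on $M$. Define

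$$
Kx=(\pi,\ \mathsf{bos}),\qquad Qx=(G\pi,\ \mathsf{one}\cdot\ln M),\qquad Vx=M\cdot(\mathsf{dig},\ \mathsf{num}).
$$

Before normalization, BOS receives attention weight $M$, and a token in cell $(i-v,\,j+u)$ receives $w_M(u,v)$. Let $U$ copy the output of the head, denoted $(\hat C,\hat D)$, into the block $\mathbf 0_2$.

**Lemma A.2.** *There is an absolute constant $M$ such that $|\hat C-C|<\frac12$ and $|\hat D-D|<\frac12$ at every prediction step of every instance.*

*Proof.* Each cell holds at most two tokens. The non-BOS tokens outside the window therefore have total weight at most

$$
\eta_M=2\sum_{(u,v)\in\mathbb Z^2\setminus\{0,1\}^2}w_M(u,v)\ \le\ (10/M)^2\,\eta_{10}.
$$

Here $\eta_{10}$ is finite because $w_{10}(u,v)=10^{2u-u^2}\,10^{3v-v^2}$. The total weight $W$ of all non-BOS tokens is at most $2222+\eta_M$. Since BOS has value zero,

$$
\hat D=\frac{M}{M+W}\,(D+\rho)\qquad\text{for some }0\le\rho\le9\eta_M .
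$$

As $0\le D\le9\cdot2222$, we obtain

$$
|\hat D-D|\le 9\eta_M+\frac{9\cdot2222\,(2222+\eta_M)}{M}.
$$

The same bound holds for $|\hat C-C|$. It does not depend on the input and tends to zero as $M\to\infty$. ∎

Fix such an $M$. Since $\eta_{10}<2\cdot13\cdot203$, the choice $M=10^8$ works.

### A.5 Transformer Block: Token-wise Feed-Forward Layer

We round with the hat function

$$
h(s)=\max(0,\,1-|s|)=\phi(s+1)-2\phi(s)+\phi(s-1).
$$

Its integer translates are nonnegative and sum to 1. Hence, for every integer $r$,

$$
|s-r|<\tfrac12\quad\Longrightarrow\quad h(s-r)>\tfrac12>\sum_{r'\in\mathbb Z\setminus\{r\}}h(s-r'). \tag{2}
$$

Let $\hat z=(\hat D-100\,\mathsf{num})/1000$, which is a linear function of $y$. The feed-forward layer writes the following twelve numbers into the block $\mathbf 0_{12}$:

$$
\begin{aligned}
o_e&=h(\hat z-e)+h(\hat z-e-10)\qquad(e=0,\dots,9),\\
o_\to&=2h(\hat C-2)+2h(\hat C-202),\\
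o_\diamond&=2h(\hat C-201).
\end{aligned}
$$

This takes the 22 units $\phi(\hat z-r)$ with $-1\le r\le20$ and the 7 units $\phi(\hat C-r)$ with $r\in\{1,2,3,200,201,202,203\}$. The coordinate $\mathsf{one}$ supplies the constants.

### A.6 Decoding Function

Let $W_{\rm out}$ read these twelve coordinates as logits and give "$+$" and "$=$" logit zero. Every digit logit is at most 1. We now combine Lemmas A.1 and A.2 with (2).

- If $j=\ell$, the correct one of $o_\to$ and $o_\diamond$ exceeds 1, and the other is below 1.
- If $j<\ell$, then $\hat C$ is at distance more than 1 from $2$, $201$, and $202$, so $o_\to=o_\diamond=0$. Also, $\hat z$ is within $0.12$ of $b_{i,j+1}$ or of $b_{i,j+1}+10$. Hence the logit of $b_{i,j+1}$ exceeds $\frac12$, and every other digit logit is below $\frac12$.

In both cases the correct token has the unique largest logit. No parameter depends on the instance, the padding length, or the offsets. This proves Theorem 4.1. ∎

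## B A Variant with Bounded Position Embeddings

This variant is not needed for Theorem 4.1 or Corollary 4.2. It shows that the one-head argument does not rely on large embedding entries.

Suppose all IDs are at most $L$, and let $P=\lceil\log_2(L+2)\rceil$. Take a Gray code $g_0,\dots,g_{L+1}\in\{\pm1\}^P$, that is, distinct vectors in which consecutive ones differ in exactly one entry. Replace $(p,p^2,q,q^2)$ by $(g_p,g_{p+1},g_q,g_{q-1})$, using zeros for BOS.

Let $\Delta(g,g')=(P-\langle g,g'\rangle)/2$ be the Hamming distance. In (1), make the replacements

$$
u\ \text{(in the exponent of 10)}\ \mapsto\ \Delta(g_{p'},g_p),\qquad
u(u-1)\ \mapsto\ \Delta(g_{p'},g_p)+\Delta(g_{p'},g_{p+1})-1 .
$$

Treat $v$ in the same way, using $g_{q'}$, $g_q$, and $g_{q-1}$. The logarithm of the weight is still bilinear in the enlarged blocks $\pi'$ and $\pi$.

If $u\in\{0,1\}$, neither replacement changes the value. Otherwise the two distances are positive and differ by one, so the second expression is at least 2. The same holds for $v$. Thus the window weights are unchanged, and every other non-BOS token has weight at most $10^{3P}/M^2$.

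There are at most $2L^2$ such tokens. The proof of Lemma A.2 therefore applies with $\eta_M=2L^2\,10^{3P}/M^2$, for an $M$ polynomial in $L$. The rest of the construction is unchanged.

For up to $m$ operands of up to $n$ digits, we may take $L=\max\{n+2+\lfloor\log_{10}m\rfloor,\ m+1\}$. The resulting one-head model has dimension $4P+18=O(\log_2(m+1)+\log_2(n+1))$.
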